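\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,hyperref,algorithm,algpseudocode}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\ones}{\mathds{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vyb}{\overline{\mathbf{y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\opt}{\mathrm{OPT}}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
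\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Solving Packing LPs from Adversarially Perturbed Prices\\ Takes between $\epsilon^{-1-\Omega(1)}$ and $\widetilde{O}(\epsilon^{-2})$ Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\widetilde{O}(1/\epsilon^2)$-iteration algorithm of Diakonikolas and Orecchia for packing and covering linear programs is driven by vectors $\mA^T\vy$, in which constraint $i$ charges the price $y_i=(\mA\vx)_i^p$. With exact matrix-vector products, $\widetilde{O}(1/\epsilon)$ iterations are now known to suffice. We show that price-driven methods cannot reach this rate if an adversary may multiply each price by a factor in $[1/K,K]$, however close to $1$ the constant $K>1$ is. Any randomized algorithm that sees $\mA$ only through such vectors, choosing $\vx$ and $p\leq\mathrm{poly}(1/\epsilon)$ adaptively, needs $\Omega(\epsilon^{-\gamma})$ queries to solve packing LPs of size $\mathrm{poly}(1/\epsilon)$. Here $\gamma>1$ for every $K>1$, and $\gamma\geq 2-O(1/\log K)$ for large $K$. Conversely, a simple parallel algorithm without gradient truncation solves both the packing and the covering LP with $\widetilde{O}(K^4/\epsilon^2)$ queries. Thus $2$ is the smallest exponent that can be attained in this model for every constant $K$.
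\end{abstract}

\section{Introduction}\label{sec:intro}

A non-negative matrix $\mA\in\mathbb{R}^{m\times n}$ without zero columns defines a packing linear program (LP) and a dual covering LP:
\begin{gather}
\max\left\{\innp{\ones,\vx}:\mA\vx\leq\ones,\;\vx\geq\zeros\right\},\label{eq:packing}\tag{P}\\
\min\left\{\innp{\ones,\vy}:\mA^T\vy\geq\ones,\;\vy\geq\zeros\right\}.\label{eq:covering}\tag{C}
\end{gather}
Diakonikolas and Orecchia \cite{DO} approximate both within a factor $1+O(\epsilon)$ in $\widetilde{O}(1/\epsilon^2)$ iterations, by running dual averaging on
\[
f_\alpha(\vx)=-\innp{\ones,\vx}+\frac{\alpha}{1+\alpha}\sum_{i=1}^m(\mA\vx)_i^{1+1/\alpha},\qquad \alpha=\widetilde{\Theta}(\epsilon).
\]
Writing $p=1/\alpha$, the gradient of $f_\alpha$ is $\mA^T\vy-\ones$, where $y_i=(\mA\vx)_i^p$. In other words, each constraint measures its \emph{load} $(\mA\vx)_i$ and posts a \emph{price} $y_i$, and each variable reacts to the total that it is charged. The authors asked whether solvers for these LPs can be accelerated. Diakonikolas and Kornowski \cite{DK} recently proved that they can: $\widetilde{\Theta}(1/\epsilon)$ exact products with $\mA$ and $\mA^T$ are necessary and sufficient for deterministic algorithms.

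We ask how much of this improvement remains when prices have only constant relative precision. This is the precision of a price that is sent with a fixed number of significant bits. Because of the large exponent $p$, it is also the precision obtained from a load that is measured with relative error $\alpha$, which is already well below $\epsilon$. Accordingly, we let an algorithm query any $\vx\geq\zeros$ with any $p\leq\mathrm{poly}(1/\epsilon)$. It receives $\mA^T\vy$ for some $\vy$ whose entries are within a factor $K$ of the true prices. Its memory and computation are unlimited, and it may be randomized.

Our main result (Theorem~\ref{thm:lower}) is that solving (\ref{eq:packing}) in this model takes $\Omega(\epsilon^{-\gamma})$ queries, where
\[
\gamma>1\ \text{ for every } K>1,\qquad\text{and}\qquad \gamma\geq 2-O(1/\log K)\ \text{ as } K\to\infty.
\]
Hence a one-percent error in the prices already costs a polynomial factor, although the same instances are solved with $\widetilde{O}(1/\epsilon)$ queries when the prices are exact. On the other hand, $\widetilde{O}(K^4/\epsilon^2)$ queries always suffice (Theorem~\ref{thm:upper}). The exponent $2$ of \cite{DO} is therefore the best one that can hold for all constant $K$.

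The lower bound concerns worst-case errors rather than a particular rounding rule. It does not apply to algorithms that read the entries of $\mA$ or multiply $\mA^T$ by vectors of their own choice. Our algorithm uses global sums, so in the terminology of \cite{DO} it is parallel and not distributed. We do not determine the exact exponent for a fixed $K$.

\subsection{Related Work}

Width-independent solvers originate with Luby and Nisan \cite{LN}. The iteration count $\widetilde{O}(1/\epsilon^2)$ is due to \cite{AO,MRWZ,DO}. The algorithm of \cite{DK} uses $O(\log(n)\log(mn/\epsilon)/\epsilon)$ matrix-vector products, and the same paper proves a deterministic lower bound of $\Omega(\log(1/\epsilon)/\epsilon)$. Klein and Young \cite{KY} proved width-dependent lower bounds that scale with $1/\epsilon^2$ for Dantzig--Wolfe methods, a class that does not contain the width-independent solvers. Aguirre and Ostrovskii \cite{AgO} ruled out acceleration for general convex functions that are smooth relative to entropy; their hard functions are not of the form $f_\alpha$.

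Closest to our work are lower bounds for inexact gradients. Devolder, Glineur, and Nesterov \cite{DGN} showed that accelerated methods must accumulate additive oracle errors, by viewing a non-smooth function as a smooth one with an inexact oracle. Vasin and Gasnikov \cite{VG} used quadratics to show that any fixed relative error in the Euclidean norm rules out the $O(1/k^2)$ rate. In those models the adversary perturbs the gradient itself. Ours has to use the true rows of a fixed LP, and it cannot suppress any of them, since each row keeps at least a $1/K$ fraction of its weight. We are not aware of an earlier lower bound in this setting with an exponent above $1$.

We follow the classical strategy of revealing one hidden direction per query \cite{NY,Nes04}, with random directions to handle randomized algorithms, as in \cite{WS}. Kornowski and Shamir \cite{KS} applied this strategy to matrix games, and it is noted in \cite{DK} that adding a constant to their matrices gives a bound of order $\epsilon^{-2/3}$ for positive LPs. Our embedding is of the same kind. The new ingredient is the chain that we embed. It has links at all length scales, and it reveals only one direction per query after a bounded change of the prices. Our algorithm is exponentiated gradient with a step of Polyak type \cite{Pol}; a similar step appears in the work of Malitsky and Posch \cite{MP} on linear systems.

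\subsection{Notation and Preliminaries}

\paragraph{Notation.} Logarithms are natural, $\ve_s$ is a standard basis vector, $\Delta$ is the probability simplex in $\mathbb{R}^n$, and $\sgn(0)=0$. The largest entry of $\mA$ is $\|\mA\|_\infty$, and $\widetilde{O}$ hides factors that are poly-logarithmic in $m$, $n$, $1/\epsilon$, and the largest ratio between non-zero entries of $\mA$. The common value of (\ref{eq:packing}) and (\ref{eq:covering}) satisfies $1/\opt=\min_{\vx\in\Delta}\|\mA\vx\|_\infty$. We call $\vx\in\Delta$ an \emph{$\epsilon$-solution} if $\|\mA\vx\|_\infty\leq(1+\epsilon)/\opt$. Any feasible point of (\ref{eq:packing}) with value at least $\opt/(1+\epsilon)$ is a multiple of an $\epsilon$-solution.

\paragraph{Inexact Prices.} Algorithms access $\mA$ only through the following oracle.

\begin{definition}
A \emph{$K$-price oracle} for $\mA$ maps each pair $(\vx,p)$, where $\vx\geq\zeros$ and $p>0$, to a vector $\mA^T\vy$ such that $K^{-1}(\mA\vx)_i^p\leq y_i\leq K(\mA\vx)_i^p$ for all $i$.
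\end{definition}

\paragraph{Moments.} We will use the following consequence of H\"older's inequality several times.

\begin{fact}\label{fact:moments}
If $\E S^4\leq C(\E S^2)^2$, then $(\E|S|)^2\geq\E S^2/C$. A sum of independent symmetric random variables satisfies the hypothesis with $C=3$ if every summand does.
\end{fact}

\section{Hard Instances and Their Analysis}

Our LP hides $T$ random directions, and a query $\vx$ affects its main constraints through the inner products $X_1,\dots,X_T$ with these directions. An additional coordinate $X_0$ is fixed at about $1/\sqrt{T}$, and a good solution has $X_s\approx X_0$ for all $s$. In the classical chain, the constraints penalize $|X_{s-1}-X_s|$. Then a query with $X_s=0$ for $s>t$ reveals no direction beyond $t+1$, and leaving $X_T$ at zero costs $X_0/T$. This gives $T\approx\epsilon^{-2/3}$.

We add links of length $\ell$ and strength $\ell^{-\beta}$ at all scales $\ell$. The cost of $X_T=0$ rises to $X_0T^{-\beta}$, which gives $T\approx\epsilon^{-2/(1+2\beta)}$. The difficulty is that a long link across position $t$ exposes its far endpoint. Viewing the gradient as the divergence of a flow on the links, the oracle will use its errors to route this flow back along shorter links. It has to do so over $\Theta(\log T)$ scales without letting the errors multiply.

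\subsection{Seeds and the Multiscale Chain}

Each scale is built from a random sign sequence with two competing properties. Its future is hard to predict from its past, yet its weighted averages have a large exponential moment.

\begin{definition}\label{def:seed}
Let $B\geq2$ be an integer, $\lambda>1$, $\sigma>0$, and $\theta\in(0,1/2]$. A \emph{$(B,\lambda,\sigma,\theta)$-seed} is a distribution of $\vw\in\{-1,1\}^B$ that has positive rational probabilities, is invariant under $\vw\mapsto-\vw$, and satisfies:
\begin{enumerate}
\item[(S1)] (Steering.) For all $0\leq c\leq B$ and $|f|\leq\frac{\theta}{4B}$, there is a function $\rho:\{-1,1\}^B\to[1-\theta,1+\theta]$ with $\E[\rho(\vw)w_i\mid w_1,\dots,w_c]=f$ for all $i>c$.
\item[(S2)] (Amplification.) If $\innp{\ones,\vd}=1$, then $\E\exp(\sigma\lambda\innp{\vw,\vd})\geq13e^{\sigma}B^3/\theta$.
\end{enumerate}
Its \emph{error} is $K_0=e^{4\sigma}/(1-\theta)$ and its \emph{decay} is $\beta=\log\lambda/\log B$.
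\end{definition}

The next lemma is proved in Section~\ref{sec:seeds}.

\begin{lemma}\label{lemma:seeds}(Existence of seeds.)
\begin{enumerate}
\item For every $K>4$, there is a seed with $K_0<K$ and $4\beta\leq162/\log(K/4)$.
\item For every $K>1$, there is a seed with $K_0<K$ and $\beta<1/2$.
\end{enumerate}
\end{lemma}

Fix a seed and let $h_k=\lambda^{-k}$. We define distributions $\mathcal{R}_k$ of vectors $\va$ with coordinates $0,\dots,B^k$. Under $\mathcal{R}_0$, $\va=\zeros$. For $k\geq1$, let $q_i=iB^{k-1}$ and call $\{q_{i-1},\dots,q_i\}$ the $i$-th \emph{cell}. Draw independently $\vw$ from the seed, $J$ uniformly from $\{1,\dots,B+1\}$, and $\va'$ from $\mathcal{R}_{k-1}$, and set
\begin{equation}\label{eq:row}
\va=h_k\sum_{i<J}w_i(\ve_{q_{i-1}}-\ve_{q_i})+
\begin{cases}\va'\text{ shifted to the $J$-th cell},&\text{if }J\leq B,\\ \zeros,&\text{if }J=B+1.\end{cases}
\end{equation}
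By induction on $k$,
\begin{equation}\label{eq:row-facts}
\innp{\ones,\va}=0,\qquad\E\va=\zeros,\qquad\|\va\|_1\leq\Lambda:=\frac{2B}{\lambda-1}.
\end{equation}
The choice $\vw=\ones$, $J=B+1$ shows that $h_k(\ve_0-\ve_{B^k})$ lies in the support of $\mathcal{R}_k$.

We call $\varphi:\mathbb{R}\to(0,\infty)$ a \emph{price function} if $e^{s}\leq\varphi(r+s)/\varphi(r)\leq e^{2s}$ for all $r$ and all $s\geq0$. Any translate of a price function is a price function. A \emph{multiplier} is a function of the random draws that define $\va$, with values in $[1/K_0,K_0]$. We will apply the following lemma with $\kappa=0$. The general case is needed for the induction, where $\kappa$ is the flow that larger scales have left at the far end.

\begin{lemma}\label{lemma:main}(Main Lemma.)
Let $k\geq0$ and $0\leq t<B^k$ be integers, let $X=(X_0,\dots,X_{B^k})$ satisfy $X_s=0$ for $s>t$, and let $\varphi$ be a price function. Suppose that either $\kappa=0$, or
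\begin{equation}\label{eq:demand}
h_{k+1}|X_0|\geq\sigma\quad\text{and}\quad|\kappa|\leq2Bh_{k+1}\,\varphi(h_{k+1}|X_0|).
\end{equation}
Then there is a multiplier $\rho$ such that the vector
\begin{equation}\label{eq:hidden}
\E_{\va\sim\mathcal{R}_k}\big[\rho\,\varphi(\innp{\va,X})\,\va\big]+\kappa\,\ve_{B^k}
\end{equation}
vanishes in all coordinates $s>t+1$.
\end{lemma}

\subsection{The Packing LP and the Lower Bound}

Granting Lemmas~\ref{lemma:seeds} and~\ref{lemma:main} for now, we obtain our main result.

\begin{theorem}\label{thm:lower}
For every $K>1$, there are constants $c_K,C_K,\epsilon_K>0$ and $\gamma\in(1,2)$, with $\gamma\geq2-162/\log(K/4)$ if $K>4$, for which the following holds. Let $0<\epsilon\leq\epsilon_K$ and $P\geq1/\epsilon$. Then there are $m,n\leq P^{C_K}$ and a distribution over matrices $\mA\in[1/2,n]^{m\times n}$, each equipped with a $K$-price oracle, such that every randomized algorithm that makes at most $c_K\epsilon^{-\gamma}$ queries, all with $p\leq P$, returns an $\epsilon$-solution with probability at most $1/3$.
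\end{theorem}

\begin{proof}
Among the seeds that Lemma~\ref{lemma:seeds} provides for $K$, take one with the smallest decay $\beta$. Let $\gamma=2/(1+2\beta)$, so that $\gamma\in(1,2)$ and $\gamma\geq2-4\beta$. Below, hidden constants depend only on $K$, and $o(1)$ refers to $\epsilon\to0$. Let $T=B^L$ be the largest power of $B$ with $T^{-1/2-\beta}\geq8\sqrt3\Lambda\epsilon$. Then $T=\Theta(\epsilon^{-\gamma})$. Let $\tau$ be the expected absolute value of the average of $T$ independent uniform signs. By Fact~\ref{fact:moments}, $\tau\geq1/\sqrt{3T}$, and since $h_L=T^{-\beta}$,
\begin{equation}\label{eq:gap}
h_L\tau/\Lambda\geq8\epsilon.
\end{equation}
Set $\delta=\min\{1,\log(K/K_0)\}/(2P)$ and $n=\lceil\delta^{-3}\rceil$. Then $\delta\leq\epsilon/2$ and $K_0e^{2P\delta}\leq K$.

\emph{The matrix.} Let $\vv_0=\tau\ones$, and let $\vv_1,\dots,\vv_T$ be independent and uniform in $\{-1,1\}^n$. The seed has rational probabilities, so the draws defining $\mathcal{R}_L$ can be represented by $m_0=T^{O(1)}$ equally likely outcomes. For each outcome, $\mA$ has the \emph{chain row}
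\[
3\cdot\ones+\frac1\Lambda\sum_{s=0}^Ta_s\vv_s\in[2,4]^n.
\]
In addition, for all $1\leq j\leq n$ and $0\leq s\leq T$, it has $N=\lceil2m_0/(\tau\delta\theta)\rceil$ copies of each of the two \emph{guard rows}
\[
\ones+\frac n2\ve_j\pm\delta\vv_s.
\]
The bounds on the dimensions and the entries of $\mA$ follow. Call $\vx\in\Delta$ \emph{spread} if $\|\vx\|_\infty<6/n$, and write $X_s=\innp{\vv_s,\vx}$, so that $X_0=\tau$.

\emph{The gap.} Let $\tilde u_j=1+\sgn(\sum_{s=1}^Tv_{s,j})$. These variables are independent and bounded, with $\E\tilde u_j=1$ and $\E\tilde u_jv_{s,j}=\tau$. By Hoeffding's inequality, with probability $1-o(1)$, all the corresponding averages over $j$ are within $\delta/4$ of their expectations. In that case, the normalization $\vu\in\Delta$ of $\tilde{\vu}$ satisfies $\|\vu\|_\infty\leq3/n$ and $|\innp{\vv_s,\vu}-\tau|\leq\delta$ for all $s$. Its guard loads are at most $5/2+\delta$, and by (\ref{eq:row-facts}) its chain loads are at most $3+\delta$. Every $\epsilon$-solution therefore has all loads at most $(1+\epsilon)(3+\delta)\leq3+4\epsilon<4$.

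If $\vx$ is not spread, some guard load is at least $4$. If $|X_T|\leq\delta$, then by (\ref{eq:gap}) the chain row with $\va=h_L(\ve_0-\ve_T)$ has load at least $3+8\epsilon-\delta$. Hence every $\epsilon$-solution is spread and has $|X_T|>\delta$.

\emph{The oracle.} We define the answers for $\vx\in\Delta$ and $p\leq P$. They extend to all $\vx\geq\zeros$ by homogeneity, and queries with $p>P$ are answered exactly. The \emph{nominal price} of a guard row with index $j$ is $(1+nx_j/2)^p$, which is within a factor $e^{2P\delta}$ of its true price. At nominal prices, the terms $\pm\delta\vv_s$ cancel, and the guard rows contribute a vector $\vg_0(\vx,p)$ that does not depend on $\vv_1,\dots,\vv_T$.

Suppose first that $\vx$ is not spread, and pick $j$ whose nominal price $y^0$ is at least $4^p$. Give the chain rows their true prices. Their contribution has the form $\sum_{s=0}^Tb_s\vv_s$, with $|b_s|\leq4^{p+1}m_0/\tau$. Give the guard rows with indices $(j,s,\pm)$ the prices $(1\mp\eta_s)y^0$, where $\eta_s=b_s/(2N\delta y^0)$, and give all other guard rows their nominal prices. As $|\eta_s|\leq\theta$, these prices are admissible. They cancel the chain rows, so the answer is exactly $\vg_0(\vx,p)$.

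Now suppose that $\vx$ is spread. Let $t=t(\vx)$ be the largest $s\geq1$ with $|X_s|>\delta$, or $0$ if there is none. If $t=T$, use the true prices. Otherwise, let $\widehat X=(X_0,\dots,X_t,0,\dots,0)$. The function $\varphi(r)=(3+4r/p)^p$ has logarithmic derivative in $[1,2]$ for $|r|\leq p/4$, so it extends from this interval to a price function. Apply the Main Lemma with $k=L$ and $\kappa=0$ to the vector $\frac{p}{4\Lambda}\widehat X$, and fix the multiplier $\rho$ as a function of $(t,\widehat X,p)$. Give the guard rows their nominal prices, and give the chain rows the prices
\[
\rho\cdot\big(3+\langle\va,\widehat X\rangle/\Lambda\big)^p.
\]
The expression in parentheses and the true load both lie in $[2,4]$ and differ by at most $\delta$, so these prices are admissible. By the Main Lemma, $\vv_s$ has coefficient zero in the answer for every $s>t+1$. The answer is thus determined by $\vx$, $p$, $t$, and $\vv_1,\dots,\vv_{t+1}$.

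\emph{The transcript.} Fix the random bits of the algorithm. We may assume that it makes exactly $T-1$ queries, at points $\vx^{(1)},\dots,\vx^{(T-1)}\in\Delta$, and returns $\vx^{(T)}\in\Delta$. Consider a modified run in which the $r$-th query, if spread, is answered with $t$ computed from $X_1,\dots,X_{r-1}$ alone. By induction, in this run $\vx^{(r)}$ is a function of $\vv_1,\dots,\vv_{r-1}$. If $\vx^{(r)}$ is spread, then $\|\vx^{(r)}\|_2^2\leq6/n$, and for every $s\geq r$,
\[
\Pr\Big[|\langle\vv_s,\vx^{(r)}\rangle|>\delta\;\Big|\;\vv_1,\dots,\vv_{r-1}\Big]\leq2e^{-\delta^2n/12}.
\]
With probability $1-o(1)$, none of these at most $T^2$ events occurs. Then the modified run coincides with the true run, and its output is either not spread or has $|X_T|\leq\delta$. Hence the algorithm succeeds with probability $o(1)$.
\end{proof}

The hardness of these instances is caused by the errors. To see this, take $P=\epsilon^{-2}$ and $p=\Theta(\log(m)/\epsilon)$, and restrict $\vx\in\Delta$ to $\|\vx\|_\infty\leq3/n$. The chain loads always average to $3$, so the point $\vu$ in this set is an $\epsilon/6$-solution. The second derivative of $\|\mA\vx\|_{p+1}$ in a direction $\vz$ is at most $p\|\mA\vx\|_{p+1}^{-p}\sum_i(\mA\vx)_i^{p-1}(\mA\vz)_i^2$. This is $O(p)\|\vz\|_1^2$, because chain rows have entries in $[2,4]$ and each guard row contributes at most $pn^2(0.9)^{p-1}\|\vz\|_1^2$. With exact prices, Nesterov's method \cite{Nes05} therefore finds an $\epsilon$-solution in $O(\sqrt{p\log(n)/\epsilon})=\widetilde{O}(1/\epsilon)$ queries.

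\paragraph{Proof of the Main Lemma.}
The argument has three steps. By (S2), the rows at the current scale are heavy enough to carry the flow $\kappa$ with only a small bias in their signs. By (S1), such a bias moves $\kappa$ to the cell that contains $t$. Finally, we look at the value of $X$ at the start of this cell. If it is small, the flow can be moved across the cell as well. If it is large, condition (\ref{eq:demand}) holds at the next scale, and we pass the flow down. Each outcome has its price changed at no more than one scale, which is why the errors do not multiply.

\begin{proof}[Proof of Lemma~\ref{lemma:main}]
We use induction on $k$. For $k=0$, there is no coordinate beyond $t+1=1$. Let $k\geq1$, choose $c$ with $q_{c-1}\leq t<q_c$, and put $\chi=X_{q_{c-1}}$. The increments $d_i=X_{q_{i-1}}-X_{q_i}$ satisfy $d_c=\chi$, $d_i=0$ for $i>c$, and $\innp{\ones,\vd}=X_0$. For a prefix $\pi=(w_1,\dots,w_{c-1})$, define the price function
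\[
\varphi_\pi(r)=\varphi\Big(r+h_k\sum_{i<c}w_id_i\Big).
\]
If $J<c$, then $\va$ vanishes beyond $q_{c-1}\leq t$, and we set $\rho=1$. If $J>c$, then $\va'$ is absent or lies in a cell on which $X$ vanishes, so
\[
\varphi(\innp{\va,X})=\varphi(h_k\innp{\vw,\vd})=\varphi_\pi(h_kw_c\chi).
\]
Define an index $c^*$ and a weight $\psi$ by
\[
(c^*,\psi(\vw))=\begin{cases}\big(c-1,\;\varphi_\pi(h_k|\chi|)\big),&\text{if }h_k|\chi|<\sigma,\\ \big(c,\;\varphi_\pi(h_kw_c\chi)\big),&\text{if }h_k|\chi|\geq\sigma.\end{cases}
\]
In both cases, $\psi$ depends only on $w_1,\dots,w_{c^*}$, and
\begin{equation}\label{eq:psi}
1\leq\frac{\psi(\vw)}{\varphi(h_k\innp{\vw,\vd})}\leq e^{4\sigma},\qquad\psi(\vw)\leq\varphi_\pi(h_k|\chi|).
\end{equation}

\emph{Step 1: the bias is small.} Let $f=(B+1)\kappa/(h_k\E\psi)$. We claim that $|f|\leq\theta/(4B)$. We may assume that $\kappa\neq0$, so that $r=h_{k+1}|X_0|\geq\sigma$. With $\xi=\innp{\vw,\vd}/|X_0|$, we have $h_k\innp{\vw,\vd}=\lambda r\xi$ and
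\[
\varphi(\lambda r\xi)\geq\varphi(r)\big(e^{\sigma(\lambda\xi-1)}-1\big).
\]
Indeed, the right-hand side is negative if $\lambda\xi<1$, and otherwise $\varphi(\lambda r\xi)\geq\varphi(r)e^{r(\lambda\xi-1)}$. By (\ref{eq:psi}), (S2), and the symmetry of the seed, $\E\psi\geq12B^3\varphi(r)/\theta$. Now (\ref{eq:demand}) gives $|f|\leq2B(B+1)\theta/(12B^3)\leq\theta/(4B)$.

\emph{Step 2: the outcomes with $J>c$.} Apply (S1) with the first $c^*$ signs fixed. Let $\rho_J$ be the resulting function for the mean $0$ if $J\leq B$, and for the mean $f$ if $J=B+1$. Set
\[
\rho=\rho_J(\vw)\,\frac{\psi(\vw)}{\varphi(h_k\innp{\vw,\vd})}\in\big[1-\theta,(1+\theta)e^{4\sigma}\big]\subseteq[1/K_0,K_0].
\]
These outcomes enter (\ref{eq:hidden}) with the weight $\rho_J\psi$, which does not depend on $\va'$. Since $\E\va'=\zeros$, the last term of (\ref{eq:row}) contributes nothing. For $i>c^*$, the link $\ve_{q_{i-1}}-\ve_{q_i}$ occurs in the sum in (\ref{eq:row}) only if $J>i\geq c$. By (S1), its total coefficient is $h_kf\,\E\psi/(B+1)=\kappa$. These links add up to $\kappa(\ve_{q_{c^*}}-\ve_{B^k})$. Therefore, modulo vectors that vanish beyond $t$, the outcomes with $J>c$ and the term $\kappa\ve_{B^k}$ together contribute $\zeros$ if $c^*=c-1$. If $c^*=c$, they contribute
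\begin{equation}\label{eq:leftover}
\sum_\pi\frac{\Pr[\pi]}{B+1}\,\kappa_\pi\ve_{q_c},\qquad\text{where}\quad
\kappa_\pi=h_kf\,\E[\psi\mid\pi]-h_k\sum_{J=c+1}^{B+1}\E[\rho_J\psi w_c\mid\pi].
\end{equation}
In the latter case, $h_k|\chi|\geq\sigma$, and (\ref{eq:psi}) gives
\begin{equation}\label{eq:new-demand}
|\kappa_\pi|\leq h_k\big(|f|+(1+\theta)B\big)\varphi_\pi(h_k|\chi|)\leq2Bh_k\,\varphi_\pi(h_k|\chi|).
\end{equation}
In the former case, we put $\kappa_\pi=0$.

\emph{Step 3: the outcomes with $J=c$.} Let $X'$ be the restriction of $X$ to the $c$-th cell, re-indexed from $0$, so that $X'_0=\chi$. Given $J=c$ and $\pi$, we have $\varphi(\innp{\va,X})=\varphi_\pi(\innp{\va',X'})$, and the sum in (\ref{eq:row}) vanishes beyond $t$. Either $\kappa_\pi=0$, or (\ref{eq:new-demand}) shows that (\ref{eq:demand}) holds at level $k-1$. So we can apply the inductive hypothesis to $t-q_{c-1}$, $X'$, $\varphi_\pi$, and $\kappa_\pi$, and use the resulting multiplier on these outcomes. After shifting to the $c$-th cell, the vector $\E[\rho\,\varphi_\pi(\innp{\va',X'})\va']+\kappa_\pi\ve_{B^{k-1}}$ vanishes beyond $t+1$. Multiplying by $\Pr[\pi]/(B+1)$ and summing over $\pi$ accounts for both (\ref{eq:leftover}) and the outcomes with $J=c$, which completes the proof.
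\end{proof}

\subsection{Constructing the Seeds}\label{sec:seeds}

For large $K$, two independent signs suffice.

\begin{proof}[Proof of Lemma~\ref{lemma:seeds}, Part 1]
Take the uniform distribution with $B=2$, $\theta=1/2$, $\sigma=\frac14\log(K/4)$, and $\lambda=1+7/\sigma$. Property (S1) holds with $\rho=1+f\sum_{i>c}w_i$. The outcome $\vw=\ones$ alone contributes $e^{\sigma+7}/4>208e^\sigma$ to the expectation in (S2), as required. Finally, $K_0=K/2$ and $4\beta\leq28/(\sigma\log2)\leq162/\log(K/4)$.
\end{proof}

For small $\sigma$, independent signs satisfy (S2) only if $\lambda>\sqrt B$, whereas we need $\lambda<\sqrt B$. We therefore introduce a correlation of size $\mu$ at each of $b$ nested scales. The variance of the sum grows by a factor $e^{\Omega(\mu b)}$, while the predictability of the future is only $O(\mu\sqrt b)$.

Let $M\geq40$ be an integer, let $b\geq4$ be a perfect square, and put $\mu=1/(M\sqrt b)$. On $\{-1,0,1\}^b$, consider the imaginary part of a Riesz product,
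\[
H(\zeta_1,\dots,\zeta_b)=\frac12\,\mathrm{Im}\prod_{l=1}^b\Big(1+\frac{\mathrm{i}\,\zeta_l}{\sqrt b}\Big).
\]
This function is odd, rational-valued, and invariant under permutations. As $(1+1/b)^{b/2}<2$, we have $|H|\leq1$, and changing one argument by $1$ changes $H$ by at most $1/\sqrt b$.

Let $\nu_0$ be the uniform distribution on a single sign, which we call a block of level $0$. A block of level $k$ consists of $2b$ consecutive blocks of level $k-1$. If $\zeta_1,\dots,\zeta_{2b}$ are the signs of their sums, then the \emph{factor} of the block is
\[
1+\mu H(\zeta_1,\dots,\zeta_b)H(\zeta_{b+1},\dots,\zeta_{2b}).
\]
We let $\nu_k$ have this density with respect to $\nu_{k-1}^{\otimes2b}$. By induction, $\nu_k$ is a probability distribution with positive rational probabilities, and it is invariant under negation. It is also invariant under a transitive group of coordinate permutations, since we may permute the sub-blocks within each half, swap the halves, and apply the symmetries of $\nu_{k-1}$ inside a sub-block. Our seed will be $\nu=\nu_b^{\otimes b^2}$, which has the same properties and has length $B=b^2(2b)^b$.

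\begin{proposition}\label{prop:variance}(Growth of the variance.)
Let $S_k$ be the sum of the signs under $\nu_k$, and let $V_k=\E S_k^2$. Then $V_k\geq(2b)^k(1+\mu/16)^k$ and $\E S_k^4\leq4V_k^2$.
\end{proposition}
\begin{proof}
Both claims hold for $k=0$. Under $\nu_{k-1}^{\otimes2b}$, let $S'$ be the sum over one half, and let $H'$ be the value of $H$ on that half. Each term of the Riesz product has mean $1$, so $\E H'=0$ and $\E[S'H']=\frac{\sqrt b}{2}\E|S_{k-1}|$. Using Fact~\ref{fact:moments} with $C=4$,
\[
V_k=2bV_{k-1}+2\mu\big(\E[S'H']\big)^2\geq2bV_{k-1}(1+\mu/16).
\]
The density of $\nu_k$ is at most $1+\mu$, so $\E S_k^4\leq(1+\mu)\big(8b+3(2b)^2\big)V_{k-1}^2\leq4V_k^2$.
\end{proof}

\begin{proposition}\label{prop:predict}(Unpredictability.)
Condition $\nu$ on any values of $w_1,\dots,w_c$, where $0\leq c<B$. Then every linear form $\xi=\sum_{i>c}z_iw_i$ satisfies
\[
|\E\xi|\leq\frac{10}{M}\,\E|\xi|\qquad\text{and}\qquad\E|\xi|\geq\frac12\max_{i>c}|z_i|.
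\]
\end{proposition}
\begin{proof}
The probability of $\vw$ is proportional to the product of the factors of all blocks. Flipping $w_i$ affects $b$ factors, and it changes the logarithm of each by at most $4\mu/\sqrt b$, for a total of at most $4/M$. Given all the other signs, each value of $w_i$ thus has probability at least $1/4$. The second claim follows from $|s+z_i|+|s-z_i|\geq2|z_i|$.

For the first claim, let $I_0\subset\dots\subset I_b$ be the blocks that contain position $c+1$. Partition the positions after $c$ into $F_0=I_0$, the sets $F_k$ of positions in $I_k$ after $I_{k-1}$ for $1\leq k\leq b$, and the set $F_{b+1}$ of positions after $I_b$. Every other block lies within the prefix or within a single $F_k$. The factors of the blocks within $F_k$ define a distribution on $F_k$ that is invariant under negation.

The factor of $I_k$ depends only on the prefix, the signs in $F_k$, and the sign of the sum over $I_{k-1}$. Replace this last sign by $0$, for every $k$, and let $\E'$ refer to the resulting normalized distribution. The logarithm of each of these $b$ factors changes by at most $2\mu/\sqrt b$, so after normalization all probabilities change by a factor of at most $e^{4/M}$. Under $\E'$, the parts $F_k$ are independent. For $1\leq k\leq b$, the distribution on $F_k$ is a symmetric one reweighted by a function with values in $[1-\mu,1+\mu]$. The distributions on $F_0$ and $F_{b+1}$ are symmetric.

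Write $\xi=\sum_k\xi_k$ according to this partition, and condition on $\mathbf{r}=(|\xi_k|)_k$. Then $\xi=\sum_kr_ks_k$, with independent signs $s_k$ that satisfy $|\E's_k|\leq\mu$ and are unbiased for $k\in\{0,b+1\}$. Hence
\[
\big|\E'[\xi\mid\mathbf{r}]\big|\leq\mu\sqrt b\,\|\mathbf{r}\|_2=\|\mathbf{r}\|_2/M.
\]
Let $s_k'$ be independent copies of these signs. Each $s_k-s_k'$ is symmetric, takes values in $\{0,\pm2\}$, and is non-zero with probability at least $1/3$. It therefore has variance at least $4/3$ and satisfies the hypothesis of Fact~\ref{fact:moments} with $C=3$. This gives
\[
2\,\E'\big[|\xi|\mid\mathbf{r}\big]\geq\E'\Big[\Big|\sum_kr_k(s_k-s_k')\Big|\;\Big|\;\mathbf{r}\Big]\geq\frac23\|\mathbf{r}\|_2.
\]
Thus $|\E'\xi|\leq\frac3M\E'|\xi|$. Returning to the original distribution, and using $M\geq40$,
\[
|\E\xi|\leq\Big(\frac3M+e^{4/M}-1\Big)e^{4/M}\,\E|\xi|\leq\frac{10}M\,\E|\xi|.\qedhere
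\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:seeds}, Part 2]
Set $\sigma=\theta=20/M$, with $M$ large enough that $K_0<K$. Let $\lambda=\sqrt B/2$, so that $\beta<1/2$. We show that $\nu$ is a seed when $b$ is large enough.

For (S1), fix a prefix of length $c<B$, take expectations conditionally on it, and let $\vw_{>c}$ be the remaining signs. The set $\{\E[\eta(\vw)\vw_{>c}]:|\eta|\leq\theta\}$ is compact and convex. Its support function at $\vz$ is $\theta\E|\xi|$, where $\xi=\innp{\vz,\vw_{>c}}$. If $|f|\leq\theta/(4B)$, Proposition~\ref{prop:predict} gives
\[
\innp{\vz,f\ones-\E\vw_{>c}}\leq\frac\theta4\|\vz\|_\infty+\frac\theta2\E|\xi|\leq\theta\,\E|\xi|.
\]
Hence the set contains $f\ones-\E\vw_{>c}$, and we take $\rho=1+\eta$ for the corresponding $\eta$. For $c=B$, there is nothing to prove.

For (S2), the function $\vd\mapsto\E\exp(\sigma\lambda\innp{\vw,\vd})$ is convex and invariant under a transitive group of permutations. Its minimum subject to $\innp{\ones,\vd}=1$ is therefore attained at $\vd=\ones/B$. By Proposition~\ref{prop:variance}, this minimum is
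\[
\Big(\E\cosh\frac{\sigma\lambda S_b}{B}\Big)^{b^2}\geq\Big(1+\frac{\sigma^2V_b}{8B}\Big)^{b^2}\geq\Big(1+\frac{\sigma^2e^{\sqrt b/(32M)}}{8b^2}\Big)^{b^2}.
\]
For fixed $M$ and large $b$, the right-hand side is at least $2^{b^2}$, whereas $13e^\sigma B^3/\theta=e^{O(b\log b)}$.
\end{proof}

\section{An Algorithm for Inexact Prices}

In this section, $\epsilon\in(0,1/4]$, and $\mA$ is scaled so that its smallest non-zero entry is $1$. In particular, $\opt\leq n$. The analysis in \cite{DO} pays for gradient truncation with the decrease of $f_\alpha$ in each step. This decrease is no longer guaranteed in our model, since price errors can reverse the sign of a partial derivative of $f_\alpha$. Algorithm~\ref{algo} does not truncate. It takes a short step when the gradient has a large second moment, and we show that such a step reduces the second moment geometrically. The iterates depend only on the oracle's answers. As in \cite{DO}, the covering solution is accumulated by the constraints from the prices that they posted.

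\begin{algorithm}
\caption{\textsc{InexactPriceLP}($\epsilon,K$)}\label{algo}
\begin{algorithmic}[1]
\State Initialization: $p=(3K^4+\log m)/\epsilon$, $\vx^{(0)}=\ones/n$, $\vyb=\zeros$, $S=0$, $k=0$
\While{$S<2\log(2n)/\epsilon$}
\State Query $(\vx^{(k)},p)$ and receive $\vg=\mA^T\vy^{(k)}$
\State $\omega_k=\langle\vg,\vx^{(k)}\rangle$, \ $\eta_k=\epsilon\,\omega_k/\sum_jx_j^{(k)}g_j^2$, \ $s_k=\eta_k\omega_k$, \ $U_k=(K\omega_k)^{1/(p+1)}$
\State $x_j^{(k+1)}=x_j^{(k)}e^{-\eta_kg_j}/Z_k$ for all $j$, where $Z_k=\sum_jx_j^{(k)}e^{-\eta_kg_j}$
\State $\vyb=\vyb+\eta_k\vy^{(k)}$, \ $S=S+s_k$, \ $k=k+1$
\EndWhile
\State\Return $\vx^{(l)}/U_l$ for an $l<k$ that minimizes $U_l$, and $\vyb/((1-\epsilon)S)$
\end{algorithmic}
\end{algorithm}

By the Cauchy--Schwarz inequality, $s_k\leq\epsilon$. Jensen's inequality and the bound $e^{-r}\leq1-r+r^2/2$ for $r\geq0$ give
\begin{equation}\label{eq:Z}
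e^{-s_k}\leq Z_k\leq1-s_k+\epsilon s_k/2\leq e^{-(1-\epsilon/2)s_k}.
\end{equation}
Our potential is defined from the true prices. Let
\[
G(\vx)=\mA^T(\mA\vx)^p,\qquad W(\vx)=\innp{G(\vx),\vx}=\sum_i(\mA\vx)_i^{p+1},\qquad Q(\vx)=\sum_jx_jG_j(\vx)^2,
\]
where the power is taken entrywise.

\begin{lemma}\label{lemma:potential}(Change in the second moment.)
In every iteration, $Q(\vx^{(k+1)})\leq\frac13e^{(2p+1)s_k}Q(\vx^{(k)})$.
\end{lemma}
\begin{proof}
Write $\vx=\vx^{(k)}$ and $z_j=x_je^{-\eta_kg_j}$. The function $W$ is convex in the logarithms of its arguments, and its derivative at $\vz$ with respect to $\log z_j$ is $(p+1)z_jG_j(\vz)$. Moreover, $\vz\leq\vx$ implies $g_j\geq G_j(\vx)/K\geq G_j(\vz)/K$. Therefore,
\[
W(\vx)\geq W(\vz)+(p+1)\sum_jz_jG_j(\vz)\,\eta_kg_j\geq\frac{(p+1)\eta_k}{K}\,Q(\vz).
\]
Since $\eta_k\geq\epsilon W(\vx)/(K^3Q(\vx))$, we get $Q(\vz)\leq K^4Q(\vx)/(\epsilon p)\leq Q(\vx)/3$. Finally, $Q$ is homogeneous of degree $2p+1$ and $\vx^{(k+1)}=\vz/Z_k$, so the claim follows from (\ref{eq:Z}).
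\end{proof}

\begin{theorem}\label{thm:upper}
Let $K\geq1$ and $\epsilon\in(0,1/4]$, and let the smallest non-zero entry of $\mA$ be $1$. With any $K$-price oracle, Algorithm~\ref{algo} stops after
\[
O\Big((K^4+\log m)\Big(\frac{\log(2n)}{\epsilon^2}+\frac{\log\|\mA\|_\infty}{\epsilon}\Big)\Big)
\]
queries. It returns feasible solutions to (\ref{eq:packing}) and (\ref{eq:covering}) whose values are within a factor $1+3\epsilon$ of each other.
\end{theorem}
\begin{proof}
Every $\vx\in\Delta$ has $\|\mA\vx\|_\infty\geq1/\opt\geq1/n$, and hence $Q(\vx)\geq W(\vx)^2\geq n^{-2p-2}$. At the starting point, $Q(\vx^{(0)})\leq nW(\vx^{(0)})^2\leq nm^2\|\mA\|_\infty^{2p+2}$. By Lemma~\ref{lemma:potential}, after $k$ iterations,
\[
k\log3\leq(2p+1)S+(2p+2)\log(n\|\mA\|_\infty)+\log(nm^2).
\]
As $S\leq2\log(2n)/\epsilon+\epsilon$ at all times, the bound on the number of queries follows.

Since $\omega_k\geq W(\vx^{(k)})/K$, we have $U_k\geq\|\mA\vx^{(k)}\|_\infty$. The packing solution is thus feasible, with value $1/U_l$. For the covering solution, the $j$-th coordinate of the last iterate equals $e^{-(\mA^T\vyb)_j}/(n\prod_kZ_k)$ and is at most $1$. By (\ref{eq:Z}) and the stopping rule,
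\[
(\mA^T\vyb)_j\geq(1-\epsilon/2)S-\log n\geq(1-\epsilon)S,
\]
so this solution is feasible as well. To bound its value, write $y_i^{(k)}=r_i(\mA\vx^{(k)})_i^p$ with $r_i\in[1/K,K]$. By H\"older's inequality and the choice of $p$,
\[
\langle\ones,\vy^{(k)}\rangle\leq\omega_k^{\frac p{p+1}}(Km)^{\frac1{p+1}}=\frac{\omega_k}{U_k}(K^2m)^{\frac1{p+1}}\leq e^\epsilon\frac{\omega_k}{U_l}.
\]
Multiplying by $\eta_k$ and summing gives $\innp{\ones,\vyb}\leq e^\epsilon S/U_l$. The ratio of the two values is therefore at most $e^\epsilon/(1-\epsilon)\leq1+3\epsilon$.
\end{proof}

\end{document}
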